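# The range of the power law in a bistable model of up and down states driven by synaptic noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A bistable rate model with noisy depressing synapses, due to Mejias, Kappen and Torres, predicts a $T^{-3/2}$ law for the permanence time in cortical up states. We ask over how many decades this law can hold. We take synaptic noise as the only noise, call the network up when its rate exceeds half of the maximum, and keep the feedback of the rate on the synapses. We assume a large synaptic correlation time $\tau$, a non-negligible mean depression, a small distance $a\ge0$ from the onset of bistability, and a noise strength $D$ between a fixed positive constant and $\sqrt\tau$. We prove that the upper and lower cut-offs of the power law are, up to constant factors, in the ratio

$$R=\max\Big\{1,\ \min\Big[D^{3/2},\ \Big(\frac{D}{a\sqrt\tau}\Big)^{3}\Big]\Big\},$$

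and that $1+\mathrm{CV}^2$ is of order $\sqrt R$, where CV is the coefficient of variation of the permanence time. At a given $D$, therefore, neither slower synapses nor a narrower bistable window can extend the range beyond order $1+D^{3/2}$. For large $R$ we also find the amplitude of the power law and, if $D\ll\sqrt\tau$, the exact shape of its upper cut-off.

## Author Summary

Episodes of high cortical activity vary widely in length. One proposed explanation is that synaptic resources perform a random walk, and that the network switches whenever the walk crosses a critical level. It has been suggested that very weak synaptic noise suffices if the network is close to the onset of bistability. We show that two effects prevent this when the synapses are the only source of noise. Near the onset the network responds slowly, which removes the short episodes. It also responds strongly, so the resources are pulled back, which removes the long ones. The recovery time cancels from the widest range of durations that survives both effects.

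## Introduction

Cortical networks alternate spontaneously between up and down states, and the duration of the up states is very variable [1]. Short-term synaptic depression is a standard mechanism for the alternation [2]. Mejias, Kappen and Torres [3] added noise to the depression variable $x$ and argued that the permanence times then follow $P(T)\sim T^{-3/2}$, the return-time law of a random walk [4]. They gave three conditions: slow recovery, bistability, and fluctuations of $x$ much larger than the width $\Delta x$ of the bistable window. Since $\Delta x$ can be made small, they concluded that arbitrarily weak noise may be enough.

Their derivation lets the firing rate follow $x$ instantaneously, and it replaces the rate by its mean in the equation for $x$. The first step removes the lower cut-off of the power law, and the second places the upper cut-off at $\tau$. It therefore leaves open how wide the power law really is, and how wide it can be made by tuning the network.

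Related work does not settle this question. Durations in bistable models with slow negative feedback have been studied with noise acting on the fast variable [5]. Power laws also arise when fast noise drives escapes over a slowly fluctuating barrier [6,7], which is a different mechanism. The delay of a bistable system is well understood when its parameter is swept smoothly, without noise [8] or with noise on the fast variable [9]. The closest rigorous result is that of Bergeot, Berglund and Zogheib [10]. They put the noise on the slow variable and expand the delay at a single fold for weak noise. A power law requires the opposite regime, in which noise dominates the slow drift. The widest power law requires, in addition, that the two folds nearly merge.

In this work we estimate the distribution of permanence times in the coupled system, uniformly under the assumptions stated in the Abstract and listed in (3) below. When $R$ is large, the effective hysteresis has order $\max\{a^{3/2},(D/\tau)^{3/4}\}$, so it does not vanish with $\Delta x$. The upper cut-off has order $D\sqrt\tau$. These two facts give the range $R$, and they show that the three conditions of [3] are not sufficient. To compute the amplitude we adapt the martingale and Tauberian method of Novikov [11].

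## Methods

We measure time in units of the population time constant. Without the noise in the rate equation, the model of [3] is

$$\dot\nu=-\nu+\nu_m\,\mathcal S(Jx\nu-\theta),\qquad dx=\Big[\frac{1-x}{\tau_r}-ux\nu\Big]dt+\frac{D}{\tau_r}\,dB, \tag{1}$$

where $\mathcal S(y)=\frac12(1+\tanh y)$ and $B$ is a standard Brownian motion. As in [3], we set $\nu_0=\nu_m/2$, $x_0=1/(1+u\tau_r\nu_0)$ and $\theta=Jx_0\nu_0$. Define

$$w=\frac{\nu}{\nu_0}-1,\quad z=\frac{x}{x_0}-1,\quad a=\theta-1,\quad \beta=1-x_0,\quad \tau=x_0\tau_r,\quad \sigma=\frac D\tau .$$

Then (1) becomes, with no approximation,

$$\begin{aligned}\dot w&=f, & f&=-w+\tanh\big(\theta[w+z(1+w)]\big),\\ dz&=-\frac{g}{\tau}\,dt+\sigma\,dB,\qquad & g&=(1+\beta w)z+\beta w.\end{aligned} \tag{2}$$

The Ornstein–Uhlenbeck process of [3] is obtained by putting $w=0$ in $g$. An *up state* is a maximal time interval on which $w>0$.

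We fix any $\beta_0\in(0,1)$ and $D_0>0$, and assume throughout that

$$\beta\ge\beta_0,\qquad 0\le a\le a_0,\qquad \tau\ge\tau_0,\qquad D_0\le D\le\sqrt\tau . \tag{3}$$

Here $a_0$ and $1/\tau_0$ are small enough in terms of $\beta_0$ and $D_0$. The last inequality keeps the fluctuations of $z$ at most of order one. The letters $c,C$ denote positive constants that depend only on $\beta_0,D_0$ and may change from line to line. We write $A\asymp A'$ for $cA'\le A\le CA'$, and $y^\pm=\max(\pm y,0)$.

The relevant scales are

$$\Delta=\max\{a^{3/2},\sigma^{3/4}\},\qquad T_{\max}=\max\{D\sqrt\tau,\ a\tau\},\qquad T_{\min}=\min\{\Delta^2/\sigma^2,\ T_{\max}\},$$

together with $L=(T_{\max}/\tau)^{3/2}$. Substitution shows that $T_{\max}/T_{\min}$ equals the number $R$ of the Abstract, and that

$$T_{\max}\le\tau,\qquad \sigma^2T_{\max}\le L^2,\qquad \Delta\le CL,\qquad \sigma^{-1/2}\le CT_{\max}. \tag{4}$$

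If $R>1$, then

$$T_{\max}=D\sqrt\tau,\qquad \sigma^2T_{\min}=\Delta^2,\qquad \sigma^2T_{\max}=L^2,\qquad L/\Delta=\sqrt R. \tag{5}$$

### *A. The nullcline*

The rate is at equilibrium on the curve

$$z=Z(w)\equiv\frac{\operatorname{artanh}w-\theta w}{\theta(1+w)}=\frac{-aw+w^3/3+O(w^5)}{\theta(1+w)} .$$

Its folds lie near $w=\pm\sqrt a$, so $\Delta x\simeq\frac43x_0a^{3/2}$. A narrow bistable window thus means a small $a$.

With $v=z-Z(w)$ we have $f=\tanh(\operatorname{artanh}w+\theta(1+w)v)-w$. Hence $f$ increases with $z$, and

$$f=kv,\qquad 0<k\le4,\qquad k\ge c\ \text{ if } |w|\le\tfrac12,\ |v|\le1. \tag{6}$$

We have $Z(w)\ge-aw$ for all $w\ge0$. Putting $w_1=\sqrt a/4$, we also have

$$Z(w)\le-\tfrac34aw,\qquad -2a\le Z'(w)\le-\tfrac12a\qquad(0\le w\le2w_1). \tag{7}$$

Since $w-\tanh w\ge w^3/5$ on $[0,1]$, in an up state

$$\dot w\le aw-\tfrac15w^3+4z^+\le C(a^{3/2}+z^+)-cw^3 . \tag{8}$$

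The function $f(w,0)$ is odd, and $\partial_zf\ge c(1+w)$ for $|z|\le1$. Therefore, for either sign of $w$ and for $0\le h\le1$,

$$\frac{d|w|}{dt}\le Ca^{3/2}-c|w|^3-ch\qquad\text{if } z\,\operatorname{sgn}w\le-h . \tag{9}$$

For $w\le-1/2$, the last term is supplied by part of the cubic one. Finally, in an up state,

$$-2z^-\le g\le 2z^++w,\qquad\text{and}\qquad g\ge z+\beta w\ \text{ if }z\ge0. \tag{10}$$

### *B. The typical up state*

The flow enters the strip $|w|<1$ at its edges, and $z$ feels a linear restoring force because $1+\beta w\ge1-\beta>0$. So a stationary law exists. Since $\partial_zf>0$, Hörmander's bracket condition holds and this law has a smooth density [12]. It is unique, because a suitable noise path steers any point to the origin.

The stationary path almost surely avoids the origin. Indeed, a visit during $[0,1]$ would imply, for all large $n$, that $|z|\le n^{-1/3}$ and $|w|\le Cn^{-4/3}$ at one of the times $j/n$. This has probability $O(n^{-2/3})$. As $f(0,z)=\tanh\theta z$, all zeros of $w$ are simple. An up state thus begins at some $z=z_{\rm in}>0$ and ends, after a time $T$, at some $z=-z_{\rm out}<0$.

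The proof of Lemma 1 shows that up states occur at a finite positive rate. We write $\Pr$ and $\mathrm E$ for the law of a typical one (the Palm law), so that probabilities are long-run fractions of up states. Under this law the process starts at $(0,z_{\rm in})$ and obeys (2). The next up state has the same law. Our objects are

$$Q(t)=\Pr(T>t),\qquad H=\mathrm E(z_{\rm in}+z_{\rm out}).$$

We call $H$ the *effective hysteresis*: $x_0H$ is the mean net loss of resources over an up state.

We first show that grazing transitions do not dominate the count. Let $t_*=\min\{\sigma^{-1/2},1/a\}$ and $z_*=\sigma\sqrt{t_*}$.

**Lemma 1.** $\Pr(z_{\rm in}<z_*)\le C\Pr(z_*\le z_{\rm in}\le Cz_*)$. *In particular,* $\Pr(z_{\rm in}\ge z_*)\ge c$.

*Proof.* Put $s=t/t_*$, $X=z/z_*$ and $Y=w/(z_*t_*)$. On bounded sets,

$$\frac{dY}{ds}=\theta X+at_*Y-\tfrac13\theta^3\sigma^2t_*^4\,Y^3+O(\sigma^{1/4}),$$

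$$dX=-\Big[\frac{t_*}\tau X+\beta\frac{t_*^2}\tau(1+z_*X)Y\Big]ds+dB,$$

and the error bound holds for all derivatives as well. We have $at_*\le1$, $\sigma^2t_*^4\le1$ and $t_*^2/\tau\le1/D_0$. The coefficients therefore range over a precompact family of smooth functions, with the bracket condition holding uniformly.

Let $m>0$ be the stationary mass of the square $[-3,3]^2$. The interior subelliptic estimate [12] bounds the density on $[-2,2]^2$ by $Cm$. Its constant depends only on finitely many derivatives of the coefficients and on a lower bound for the bracket. By Rice's formula [13], upcrossings of $Y=0$ with $X<1$ occur at rate at most $Cm$.

From any point of the square, steer $X$ quickly to $-100$ and hold it there until $Y\le-1$. Then steer it quickly to $100$ and hold it until $Y>0$. By the support theorem [14] and compactness, an upcrossing with $1\le X\le C$ occurs within time $C$ with probability at least $c$. Such upcrossings thus have rate at least $cm$.

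The rate of all upcrossings with $X\ge1$ is finite, because $X$ must traverse $[0,1]$ between two of them. ∎

### *C. Overshoot at the transitions*

Let $M=\max_{t\le T}z_t^-$, so that $z_{\rm out}\le M$.

**Lemma 2.** *There is a constant $K$ with the following property. If $z\le-K\Delta$ in an up state, then with probability at least $1/2$ the state ends within time $C\sigma^{-1/2}$, and before $z$ has decreased by a further $K\Delta$. The mirror statement holds for down states. Consequently,*

$$\mathrm E\,e^{c(M+z_{\rm in})/\Delta}\le C. \tag{11}$$

*Proof.* Take $h=K_0\Delta$ in (9), with $K_0$ large. While $z\le-K_0\Delta$, we have $\dot w\le-c(w^3+\Delta)$. So, whatever its initial value, $w_t\le Ct^{-1/2}$, and $w$ reaches zero within time $C\Delta^{-2/3}\le t_1\equiv C\sigma^{-1/2}$.

During this time the term $\beta w/\tau$ displaces $z$ by at most $C\sqrt{t_1}/\tau\le C\sigma^{3/4}/D\le C\Delta$. With probability at least $1/2$, the noise displaces it by at most $C\sigma\sqrt{t_1}\le C\Delta$. The remaining term shrinks $|z|$ at a relative rate of at most $2/\tau$, and $t_1/\tau$ is small. Thus $|z|$ stays between $\frac12|z(0)|-C\Delta$ and $|z(0)|+C\Delta$. Taking $K$ large proves the first claim. The argument uses only (9), so it also applies to down states.

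Applying the claim at the levels $-K\Delta,-2K\Delta,\dots$ gives $\Pr(M>jK\Delta)\le2^{1-j}$. The value of $z$ at the next upcrossing is at most the overshoot of the intervening down state, and it has the law of $z_{\rm in}$. This gives (11). ∎

### *D. Short permanence times*

**Lemma 3.** $Q(cT_{\min})\ge c$.

*Proof.* By Lemma 1 we may assume $z_{\rm in}\ge z_*$. Let $A$ be a large constant.

*Case $a\le A\sqrt\sigma$.* Here $T_{\min}\le Ct_*$. As long as $z_{\rm in}/2\le z\le2z_{\rm in}$ and $t\le t_*$, the up state continues, and (8) gives $w\le Cz_{\rm in}t$. The drift then moves $z$ by at most $Cz_{\rm in}(t+t^2)/\tau$, which is less than $z_{\rm in}/4$ for $t\le ct_*$. With probability at least $c$, the noise stays below $z_*/4$ during this time. This proves the claim.

*Case $a>A\sqrt\sigma$.* Here $z_*=\sigma/\sqrt a$, $a^2\tau\ge A^2D_0$, and $T_{\min}\le\min\{a^3/\sigma^2,a\tau\}$.

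Put $\chi=z+aw/2$. While $0\le\chi\le a^{3/2}$ and $w\le w_1$, (6) and (7) give $\dot w\ge c(\chi+aw)$. Also $g\le\chi+2w$. For large $A$, the drift of $\chi$ is therefore at least $ca\chi$.

A Brownian motion with drift $caz_*$ and noise $\sigma$ has probability at least $c$ of never falling $z_*/2$ below its starting point. On this event $w$ increases at a speed bounded below, until one of two things happens.

- We reach $\chi\ge a^{3/2}$. Then $z\ge\frac78a^{3/2}$, and the state cannot end before $z\le0$.
- We reach $w=w_1$, with $z\ge-aw_1/2$. Then $w$ stays at or above $w_1$ until $z\le Z(w_1)\le-\frac34aw_1$.

In both cases the state cannot end until $z$ has traversed an interval of length $a^{3/2}/16$ inside $[-a^{3/2},a^{3/2}]$. Restart the clock when $z$ reaches its midpoint. While $z$ remains in the interval, (8) gives $w_t\le C(\sqrt a+t^{-1/2})$. So the drift moves $z$ by at most $C(\sqrt a\,t+\sqrt t)/\tau$. For $t=\epsilon T_{\min}$, both this quantity and $\sigma\sqrt t$ are at most $C\sqrt\epsilon\,a^{3/2}$. If $\epsilon$ is a small constant, $z$ stays in the interval for that long with probability at least $1/2$. ∎

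### *E. Long permanence times*

**Lemma 4.** *For $0<\epsilon\le c$, the remaining duration $T$ of an up state that is at $(w,z)$ satisfies*

$$E_{w,z}\,e^{\epsilon T/T_{\max}}\le Ce^{\epsilon z^+/L}.$$

*Proof. Step 1: return to $z\le K_1L$.* Let $w_2=2L^{1/3}/\beta$. Put $\psi(w)=\min(w/w_2,1)$ if $w_2\le1/2$, and $\psi=0$ otherwise. We claim that, for a large constant $K_1$ and $z\ge K_1L$,

$$\frac{g}{\tau L}+\frac{d\psi(w)}{dt}\ge\frac{2}{T_{\max}}=\frac{2L^{1/3}}{\tau L}.$$

If $w\ge w_2$, this follows from (10). If $w_2>1/2$, then $L\ge c$, and it follows from $g\ge z$. In the remaining case $w<w_2\le1/2$, we have $Z(w)\le CL$. So (6) gives $\dot w/w_2\ge c\min(K_1L^{2/3},1)$. This exceeds $2/T_{\max}$, because $L^{2/3}T_{\max}\ge D_0^2$ and $T_{\max}\ge D_0\sqrt{\tau_0}$.

By (4) and Itô's formula, $\exp(t/T_{\max}+z/L-\psi)$ is a supermartingale until the first time $\rho$ at which $z\le K_1L$. Hence

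$$E_{w,z}\,e^{\rho/T_{\max}}\le e^{z^+/L}. \tag{12}$$

*Step 2: from $z\le K_1L$, the state ends within time $CT_{\max}$ with probability at least $c$.* Let $T'$ be the first time at which the state ends or $z\le-K\Delta$. By Lemma 2 and (4), it suffices to prove the claim for $T'$. Before $T'$, the drift of $z$ is at most $2K\Delta/\tau\le CL/T_{\max}$. Let $A$ be a large constant.

If $a\sqrt\tau\le AD$, then $\sigma^2T_{\max}\ge L^2/A^2$. The event $\sigma B_{T_{\max}}\le-CL$ has probability at least $c$, and it forces $T'\le T_{\max}$.

Suppose instead that $a\sqrt\tau>AD$. Then $T_{\max}=a\tau$, $L=\Delta=a^{3/2}$, $z_*=\sigma/\sqrt a$, and $a^2/\sigma$ is large. Let $\rho'$ be the first time at which $w\le w_1$ and $v\le z_*$.

Before $\rho'\wedge T'$, we have $\dot w\ge cz_*$ whenever $w\le w_1$. So $w\ge w_1$ from time $Cw_1/z_*\le CT_{\max}/D_0$ onward. From then on $g\ge\beta w_1-2K\Delta\ge c\sqrt a$, and the drift of $z$ is at most $-cL/T_{\max}$. For a large constant $n$, the event $B_{nT_{\max}}\le0$ therefore forces $\rho'\wedge T'\le nT_{\max}$.

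If $\rho'<T'$, continue from $\rho'$. The drift of $v$ equals

$$-Z'(w)kv-\frac{(1+\beta w)v}{\tau}-\frac{(1+\beta w)Z(w)+\beta w}{\tau}.$$

The last numerator is at least $(\beta-2a)w\ge0$. While $w\le2w_1$, $v\le2z_*$ and $t<T'$, (6) and (7) thus bound the drift above by $\gamma v$, for some $\gamma\in[ca,Ca]$.

Since $az_*^2=\sigma^2$, with probability at least $c$ the variable $v$ gets down to $-2z_*$ within time $1/a$ without exceeding $2z_*$, unless $T'$ comes first. Meanwhile $w$ grows by at most $Cz_*/a\le w_1$. With a further probability at least $c$, $v$ then stays below $-z_*$ until $T'$. On that event $\dot w\le-cz_*$, so $T'$ arrives within time $CT_{\max}$.

*Step 3: iteration.* We use the usual drift and minorization argument [15]. A round consists of one trial as in Step 2 followed, on failure, by a wait until $z\le K_1L$. The drift is negative when $z>0$, so a failed trial ends with $z\le K_1L+2\sigma\sup|B|$. By (4) and (12), the length $\ell$ of a round satisfies $Ee^{\ell/T_{\max}}\le C$. Hölder's inequality gives

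$$E\big[e^{\epsilon\ell/T_{\max}};\ \text{failure}\big]\le C^\epsilon(1-c)^{1-\epsilon}\le1-c/2$$

for small $\epsilon$. Sum the geometric series, and apply (12) and Jensen's inequality to the initial wait. ∎

### *F. Distribution of permanence times*

Let $\phi(\lambda)=1-\mathrm Ee^{-\lambda T}=\lambda\int_0^\infty e^{-\lambda t}Q(t)\,dt$.

**Lemma 5.** *There is a constant $R_0$ such that, for $R\ge R_0$, we have $H\asymp\Delta$ and*

$$\phi(\lambda)=\frac{H\sqrt{2\lambda}}{\sigma}\Big[1+O\big((\lambda T_{\min})^{1/4}+(\lambda T_{\max})^{-2/3}\big)\Big]\qquad\text{for }\frac1{T_{\max}}\le\lambda\le\frac c{T_{\min}} .$$

*Proof.* By (10), for $S\le T$,

$$z_S\le z_{\rm in}+\sigma B_S+2MS/\tau. \tag{13}$$

Together with (11), this gives, for stopping times $S\le T\wedge t$,

$$\mathrm E\,z_S^+\le C\Delta(1+t/\tau). \tag{14}$$

Put $q=\sqrt{2\lambda}/\sigma$. By (5), $q\Delta=\sqrt{2\lambda T_{\min}}$ is small. Apply Itô's formula to $e^{-\lambda t-qz}$ on $[0,T]$. The martingale part has quadratic variation at most $e^{2qM}$, which is integrable by (11). We obtain

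$$\phi(\lambda)=\mathrm E\big[1-e^{-qz_{\rm in}}\big]+\mathrm E\big[e^{-\lambda T}(e^{qz_{\rm out}}-1)\big]-I, \tag{15}$$

where

$$I=\frac q\tau\,\mathrm E\int_0^Te^{-\lambda t-qz}g\,dt .$$

Since $g\ge-2M$, we have $I\ge-Cq\Delta/(\lambda\tau)$. As $\lambda\tau\ge1$, it follows that $\phi(\lambda)\le Cq\Delta$. Taking $\lambda=1/t$, and using $Q\le1$ for $t\le CT_{\min}$, we get

$$Q(t)\le C\sqrt{T_{\min}/t}\qquad(t\le T_{\max}). \tag{16}$$

To bound $I$ from above, integrate (8) against $e^{-\lambda t}$. Because $w$ vanishes at both ends of the up state, $\int_0^Te^{-\lambda t}\dot w\,dt\ge0$. With (14) this gives

$$\mathrm E\int_0^Te^{-\lambda t}(z^++w^3)\,dt\le C\Delta/\lambda. \tag{17}$$

We also have

$$\mathrm E\int_0^Te^{-\lambda t-3qz/2}\,dt\le\frac{\phi(\lambda)+\mathrm E(e^{3qM/2}-1)}{\lambda}\le\frac{Cq\Delta}\lambda .$$

Now use $g\le2z^++w$ and Hölder's inequality with exponents $3$ and $3/2$:

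$$I\le Cq\Delta\,\frac{1+q^{2/3}}{\lambda\tau}\le Cq\Delta\,(\lambda T_{\max})^{-2/3}.$$

By (11) and the Cauchy–Schwarz inequality, the first two terms of (15) add up to

$$qH+O(q^2\Delta^2)+O\big(q\Delta\,\phi(\lambda)^{1/2}\big)=qH+O\big(q\Delta\,(\lambda T_{\min})^{1/4}\big).$$

It remains to show that $H\asymp\Delta$. The upper bound is (11).

For the lower bound, let $S=T\wedge T_{\min}$. Lemma 3 gives $\mathrm EB_S^2=\mathrm ES\ge cT_{\min}$, while $\mathrm EB_S^4\le3T_{\min}^2$. By Hölder's inequality, $\sigma\,\mathrm EB_S^-=\frac12\sigma\,\mathrm E|B_S|\ge c\Delta$.

Let $S'=T\wedge nT_{\min}$ with $1\le n\le R$. Since $B^-$ is a submartingale, (13) and (16) yield

$$c\Delta\le\sigma\,\mathrm EB_{S'}^-\le H+\mathrm E[M;\,T>nT_{\min}]+\frac{2nT_{\min}}\tau\,\mathrm EM\le H+C\Delta\Big(n^{-1/4}+\frac nR\Big).$$

Choose first $n$ and then $R_0$ large. ∎

## Results

Our first result confirms the exponent of [3], in integrated form, and identifies the amplitude.

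**Theorem 1.** *Uniformly over parameters satisfying (3), as $t/T_{\min}\to\infty$ and $t/T_{\max}\to0$,*

$$Q(t)\sim\frac{H\tau}{D}\sqrt{\frac{2}{\pi t}},\qquad\text{where}\quad H\asymp\max\Big\{a^{3/2},\Big(\frac D\tau\Big)^{3/4}\Big\}.$$

*Proof.* Take any such sequence of parameters and times, so that $R\to\infty$. Put $F(s)=\sigma\sqrt t\,Q(st)/H$. By Lemma 5, for every $\mu>0$,

$$\int_0^\infty e^{-\mu s}F(s)\,ds\longrightarrow\sqrt{2/\mu},$$

which is the Laplace transform of $\sqrt{2/(\pi s)}$. By the continuity theorem [16, XIII.1], the integrals of $F$ over bounded intervals converge to those of this function. Since $F$ is monotone and the limit is continuous, $F(1)\to\sqrt{2/\pi}$. ∎

The second result shows that $T_{\min}$ and $T_{\max}$ are the true cut-offs. It does not require $R$ to be large.

**Theorem 2.** *Under (3),*

$$Q(t)\le C\min\Big\{1,\sqrt{T_{\min}/t}\Big\}\,e^{-ct/T_{\max}}\qquad(t>0),$$

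$$Q(t)\ge c\min\Big\{1,\sqrt{T_{\min}/t}\Big\}\qquad(0<t\le cT_{\max}).$$

*Consequently,*

$$\mathrm ET\asymp\sqrt{T_{\min}T_{\max}},\qquad 1+\mathrm{CV}^2=\frac{\mathrm ET^2}{(\mathrm ET)^2}\asymp\sqrt R\le\max\{1,D^{3/4}\}.$$

*Proof.* If $R<R_0$, the upper bound follows from Lemma 4, (11) and $\Delta\le CL$.

If $R\ge R_0$, (16) gives it for $t\le T_{\max}$. For larger $t$, let $\rho$ be the earlier of $T_{\max}$ and the first time at which $z\ge L$. By (14), (16) and (5), $\Pr(T>\rho)\le CR^{-1/2}$. On this event $z_\rho\le\max(L,z_{\rm in})$, so (11) gives

$$\mathrm E\big[e^{\epsilon z_\rho^+/L};\,T>\rho\big]\le CR^{-1/2}.$$

Lemma 4, applied at time $\rho$, now yields $Q(t)\le CR^{-1/2}e^{-\epsilon t/T_{\max}}$ for $t\ge T_{\max}$. This implies the upper bound.

For the lower bound, Theorem 1 provides a constant $n$ such that $Q(t)\ge c\sqrt{T_{\min}/t}$ whenever $nT_{\min}\le t\le T_{\max}/n$. If $R\ge n^2$, monotonicity of $Q$ covers smaller $t$. If $R<n^2$, the claim is Lemma 3.

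Integrating the two bounds gives $\mathrm ET^j\asymp T_{\min}^{1/2}T_{\max}^{j-1/2}$ for $j=1,2$. ∎

Within (3), therefore, the range of the power law and the coefficient of variation are large if and only if both of the following conditions hold:

- $D\gg1$;
- $Jx_0\nu_0-1\ll D/\sqrt\tau$.

For $D\ge1$, the range covers at most $\frac32\log_{10}D+O(1)$ decades. This is attained when $0\le Jx_0\nu_0-1\le\sqrt{D/\tau}$. At fixed $a$ and $D$, increasing $\tau$ never increases $R$.

The noise condition of [3] reads $a^{3/2}\ll D/\sqrt\tau$ at fixed $x_0$, and it is weaker in two ways. First, it holds for any fixed $D$ if $a=1/\tau$ and $\tau\to\infty$, although $R$ then stays bounded. Second, it holds for $D=\tau^{1/4}$ and $a=\tau^{-1/4}$, where $D$ is large and yet $R=1$.

The cancellation of $\tau$ has a simple interpretation, which the proofs do not use. With $w=\tau^{-1/4}Y$ and time in units of $\sqrt\tau$, the leading terms of (2) give a noisy van der Pol equation,

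$$Y''+(Y^2-a\sqrt\tau)\,Y'+\beta Y=D\,B' .$$

At the onset of bistability, $\tau$ only sets the units.

### Further analysis

The upper cut-off has a limiting shape. It is that of a diffusion with a cube-root restoring force, in place of the linear force of the Ornstein–Uhlenbeck process. Let

$$V(X)=\frac\beta4(3X)^{4/3},\qquad dX=-V'(X)\,ds+dB\qquad(X>0).$$

Let $h_\mu(X)$ be the Laplace transform, at $\mu$, of the time this diffusion takes to reach zero from $X$. It is the bounded solution of $\frac12h''-V'h'=\mu h$ with $h(0)=1$. By the excursion theory of linear diffusions [17], the tail $\Psi$ of the excursion length is a continuous function, which we normalize so that

$$\int_0^\infty e^{-\mu s}\Psi(s)\,ds=-h_\mu'(0)/\mu .$$

**Theorem 3.** *Assume (3) and fix $\beta$. If $R\to\infty$ and $D/\sqrt\tau\to0$, then for every $s>0$*

$$\frac LH\,Q\big(sD\sqrt\tau\big)\to\Psi(s),\qquad\text{and}\qquad \mathrm ET\sim\frac{\Gamma(3/4)}2\Big(\frac2\beta\Big)^{3/4}\frac HL\,D\sqrt\tau .$$

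*In particular, for $T_{\min}\ll t\ll T_{\max}$,*

$$Q(t)\sim\frac{(2\beta)^{3/4}}{\sqrt\pi\,\Gamma(3/4)}\ \frac{\mathrm ET}{(tD\sqrt\tau)^{1/2}} .$$

*Proof.* Fix $\mu\ge1$, and let the constants depend on it. Put $\lambda=\mu/T_{\max}$ and $h=h_\mu$. Integrating the equation for $h$ gives

$$-h'(X)=2\mu\,e^{2V(X)}\int_X^\infty h\,e^{-2V}. \tag{18}$$

This is bounded, because $V(X+y)\ge V(X)+V(y)$. Extend $h$ to $X<0$ as a $C^2$ function solving $\frac12h''=\mu h$ there. Then $|h'(X)|\le Ce^{CX^-}$ on the whole line.

Write $X=z/L$ and $Y=w/L^{1/3}$, and define a measure $\mathfrak m$ by

$$\int F\,d\mathfrak m=\frac{L}{\Delta T_{\max}}\,\mathrm E\int_0^Te^{-\lambda t}F(w_t,z_t)\,dt .$$

Itô's formula for $e^{-\lambda t}h(X)$ gives, as in (15),

$$\frac L\Delta\,\phi(\lambda)=-h'(0)\frac H\Delta+o(1)+\int h'(X)\Big[L^{2/3}(1+\beta w)X+\beta\big(Y-(3X^+)^{1/3}\big)\Big]d\mathfrak m. \tag{19}$$

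We show that the integral tends to zero. The mass of $\mathfrak m$ is bounded, by Theorem 2. The integrals of $Y^3$ and $h'(X)^2$ are bounded, by (17) and (11). The integral of $X^2$ is also bounded, since (11), (13) and $\sigma^2\mathrm ET\le C\Delta L$ give

$$\mathrm E[z_t^2;\,T>t]\le C\Delta L(1+t/\tau)^2 .$$

As $L\to0$, the first term in the bracket is negligible. The second is bounded in the $L^3(\mathfrak m)$ norm, so it suffices to show that it tends to zero in measure.

The function $U=\int_0^wZ(y)\,dy-zw$ vanishes at both ends of the up state, and

$$dU=-vf\,dt+\frac{wg}\tau\,dt-\sigma w\,dB .$$

Moreover $-U\le z^+w+aw^2/2$ and $wg\le2z^++w^2$. The moment bounds above therefore give

$$\int vf\,d\mathfrak m=\int\Big(\frac{wg}\tau-\lambda U\Big)d\mathfrak m\le C\Big(\frac{L^{2/3}}\tau+\frac{L^{4/3}}{T_{\max}}\Big)\le\frac{CL^2}{D^2}.$$

Since $D\ge R^{2/3}\to\infty$, (6) shows that $v/L\to0$ in measure. Also $a/L^{2/3}\le R^{-1/3}\to0$, so $Z(w)/L=Y^3/3+o(1)$ for bounded $Y$. Hence $X-Y^3/3\to0$ in measure, as required.

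By (19) and $H\asymp\Delta$, we have $(L/H)\,\phi(\mu/T_{\max})\to-h_\mu'(0)$ for all $\mu\ge1$. The first claim follows as in Theorem 1. Theorem 2 allows us to integrate it over $s$, and letting $\mu\to0$ in (18) gives

$$\int_0^\infty\Psi=2\int_0^\infty e^{-2V}=\frac{\Gamma(3/4)}2\Big(\frac2\beta\Big)^{3/4}.$$

This proves the formula for $\mathrm ET$. Eliminating $H$ by Theorem 1 gives the last claim. ∎

Theorem 1 shows that the effective hysteresis greatly exceeds the static width $\frac43a^{3/2}$ when $a\ll\sqrt\sigma$. In the opposite case the two agree.

**Theorem 4.** *Assume (3). If $R\to\infty$ and $a/\sqrt\sigma\to\infty$, then $H\sim\frac43a^{3/2}$.*

*Proof.* Put $X=z/a^{3/2}$ and $Y=w/\sqrt a$, and measure time in units of $1/a$. On bounded sets,

$$Y'=X+Y-Y^3/3+o(1).$$

In bounded time $X$ changes by $o(1)$ in probability, since the noise contributes $O(\sigma/a^2)$ and the drift $O(1/(a^2\tau))$. By (9), this remains true when $|Y|$ starts large with the sign opposite to $X$.

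Call an up state *complete* if it reaches $Y=1$. It then cannot end before $z=Z(\sqrt a)$, that is, before $X=-\frac23+o(1)$. Follow it from that moment until it ends or $X$ leaves the interval $(-\frac23-\epsilon^2,-\frac23+\epsilon)$.

In the original time, the upward drift of $X$ there is at most $C/\tau$. This is negligible against its diffusion rate $1/T_{\min}$. So $X$ leaves at the top with probability at most $\epsilon+o(1)$. If it leaves at the bottom, then $X+Y-Y^3/3<0$ for all $Y\ge0$, and with (9) the state ends in bounded rescaled time.

Thus a complete state ends with $X\to-\frac23$ in probability. The following down state reaches $Y=-1$ with probability tending to one. By the mirror argument, the next up state begins with $X\to\frac23$.

An up state that begins at $X\ge\frac12$ is complete with probability tending to one; by (11), only bounded $X$ need be considered. One that begins at $z\ge z_*$ is complete with probability at least $c$. Indeed, the proof of Lemma 3 brings it with that probability either to $X\ge\frac78$, or to $Y=\frac14$ with $X\ge-\frac18$. From either position $Y$ rises to $1$.

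Let $p$ be the probability of the event $z_{\rm in}<a^{3/2}/2$. Consecutive up states have the same law, so passing from this event to its complement is exactly as likely as the reverse passage. The first probability is at least $cp$, by Lemma 1 and the above. The second is $o(1)$. Hence $p\to0$.

It follows that $z_{\rm in}/a^{3/2}$ and $z_{\rm out}/a^{3/2}$ tend to $\frac23$ in probability. By (11) they also converge in mean. ∎

## Discussion

The random-walk mechanism of [3] survives in the coupled system, but with a limited range. Narrowing the bistable window helps only until $a$ reaches $\sqrt{D/\tau}$. Below that value the slow response of the rate fixes the lower cut-off at $\sqrt{\tau/D}$, while feedback fixes the upper one at $D\sqrt\tau$. Slower synapses move both cut-offs by the same factor. This does not conflict with the wider power laws reported in Figure 3B of [3], where $\tau_r$ was increased at fixed $D/\tau_r$, so that $D$ increased too.

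The bound also bears on the origin of the noise. Suppose that averaging over $N$ synapses gives $z$, in the absence of feedback, a standard deviation of order $N^{-1/2}$. That standard deviation is $D/\sqrt{2\tau}$, so $D^2$ is of order $\tau/N$, and $R$ is at most of order $1+(\tau/N)^{3/4}$. On this reading a broad power law needs $N\ll\tau$. This is more demanding than the estimate in [3], which compares $N^{-1/2}$ with $D/\tau_r$.

Our results have definite limits. They concern the tail $Q(t)$, and we have not proved pointwise estimates for its density. The constants in Theorem 2 are not explicit, and they depend on $\beta_0$ and $D_0$. We have omitted the noise in the rate equation, which also plays no part in the derivation of the exponent in [3], and we have placed the threshold at the top of the symmetric barrier. The simulations of [3] include that noise and use higher thresholds, which can also register fluctuations within the upper branch. The theorems should therefore not be read as a fit to those simulations. The monostable regime is not treated here.

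Within these limits, the theory gives a relation with no adjustable constant. By Theorem 1, the amplitude of the power law is $\sqrt{2/\pi}$ times the mean net loss of synaptic resources over an up state, divided by the noise amplitude $D/\tau_r$. It could be tested in more detailed models in which the resources can be followed through the transitions.

## References

1. Lampl I, Reichova I, Ferster D (1999) Synchronous membrane potential fluctuations in neurons of the cat visual cortex. Neuron 22: 361–374.
2. Holcman D, Tsodyks M (2006) The emergence of up and down states in cortical networks. PLoS Comput Biol 2: e23.
3. Mejias JF, Kappen HJ, Torres JJ (2010) Irregular dynamics in up and down cortical states. arXiv:1007.3556.
4. Gerstein GL, Mandelbrot B (1964) Random walk models for the spike activity of a single neuron. Biophys J 4: 41–68.
5. Lim S, Rinzel J (2010) Noise-induced transitions in slow wave neuronal dynamics. J Comput Neurosci 28: 1–17.
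6. Tu Y, Grinstein G (2005) How white noise generates power-law switching in bacterial flagellar motors. Phys Rev Lett 94: 208101.
7. Costa AC, Sridhar G, Wyart C, Vergassola M (2024) Fluctuating landscapes and heavy tails in animal behavior. arXiv:2301.01111.
8. Jung P, Gray G, Roy R, Mandel P (1990) Scaling law for dynamical hysteresis. Phys Rev Lett 65: 1873–1876.
9. Berglund N, Gentz B (2002) The effect of additive noise on dynamical hysteresis. Nonlinearity 15: 605–632.
10. Bergeot B, Berglund N, Zogheib I (2026) The dynamic saddle-node bifurcation with noise on the slow variable. Nonlinearity 39: 075004. arXiv:2512.10460.
11. Novikov AA (1997) Martingales, Tauberian theorem, and strategies of gambling. Theory Probab Appl 41: 716–729.
12. Hörmander L (1967) Hypoelliptic second order differential equations. Acta Math 119: 147–171.
13. Azaïs JM, Wschebor M (2009) Level Sets and Extrema of Random Processes and Fields. Wiley.
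14. Stroock DW, Varadhan SRS (1972) On the support of diffusion processes with applications to the strong maximum principle. Proc Sixth Berkeley Symp Math Statist Probab 3: 333–359.
15. Meyn SP, Tweedie RL (1993) Markov Chains and Stochastic Stability. Springer.
16. Feller W (1971) An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley.
17. Salminen P, Vallois P, Yor M (2007) On the excursion theory for linear diffusions. Japan J Math 2: 97–127.
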